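# The Critical Horizon and the Least Achievable Risk in Stochastic Model Predictive Control of Time-Varying Linear Systems with Nondegenerate Gaussian Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic model predictive controller for a time-varying linear system must satisfy chance constraints for every admissible sequence of system matrices while seeing only the next $N$ of them. Known conditions for this are only sufficient, and they concern affine feedback. This work studies what any causal controller, nonlinear or randomized, can achieve. We assume a compact parameter set, parameter sequences fixed in advance, bounded state and input constraint sets, and nondegenerate Gaussian noise of level $\sigma$. There is a critical horizon $N^*$ that depends only on the system matrices. If $N\ge N^*$ and the noise-free problem is feasible with a margin, a convex covariance steering scheme is recursively feasible at violation probability $e^{-c/\sigma^2}$. If $N<N^*$, the worst-case violation probability of every controller is at least of order $\sigma^2$ for small $\sigma$, and this order is sharp. If $N^*=\infty$, that probability is one. Below $N^*$, under the same margin condition and outside a degenerate case, the least violation probability is $\sigma^{\kappa+o(1)}$, where $\kappa\in[0,1]$ is determined by a noise-free game. For controllers of linear growth, we also find the threshold for meeting a fixed risk level at small noise, apart from its boundary case. A two-state polytopic example exhibits four regimes in closed form.

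## 1 Introduction

Stochastic model predictive control (SMPC) handles unbounded disturbances by allowing each constraint to be violated with a small probability. For a linear time-varying (LTV) system, this guarantee must hold for all future values of the system matrices, although only those inside the prediction horizon are known. The horizon therefore limits the information of the controller as well as the size of its optimization problem.

Knaup and Tsiotras [1] proved recursive feasibility and closed-loop constraint satisfaction for covariance steering SMPC (CS-SMPC) in this setting. Their terminal covariance is built from one gain and one quadratic Lyapunov function for the whole parameter polytope. When no such pair exists, the obstacle could be the terminal design, the use of affine feedback, or the length of the horizon. The aim of this paper is to separate these causes by comparing CS-SMPC with every controller that has the same information.

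### 1.1 Literature Review

Recursive feasibility under unbounded noise has mostly been studied for time-invariant systems [2–5]. These works, like [1], analyze a particular scheme. Kumagai and Oguri [6] show that state feedback loses nothing against history-dependent affine feedback in finite-horizon chance-constrained covariance steering. This is a comparison within the affine class.

Stabilization of switched systems by linear controllers that see finitely many past and future modes is characterized by matrix inequalities in [7–9]. Our critical horizon is defined through this notion of stabilizability. The value of preview has also been studied for safety under bounded disturbances [10] and for regret in unconstrained LTV control [11]. These results do not give a converse for chance constraints. A chance constraint bounds no moment of the state, and we will see that it can hold for a system that cannot be stabilized with the given horizon.

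Power-law tails of a given random linear recursion are classical [12, 13]. Ranade and Sahai [14] found moment and logarithmic stabilization thresholds for scalar systems whose input gain is i.i.d. with a known law. Here the parameters are arbitrary and deterministic, and the controller introduces the randomness. The same device accelerates gradient descent in [15, 16], and the last threshold in our example is the arcsine rate found there.

Table 1 summarizes the results in terms of growth rates $\rho_q$ defined in Section 2. To our knowledge, the converse bounds, the risk exponent and the zero–one law are new. Several tools are borrowed: the initialization and shift argument of [1, 2], the regression step familiar from covariance steering (see [6]), the response parameterization of [17], and the principle that porous sets have zero density [18].

**Table 1.** Least worst-case violation probability as $\sigma\to0$, under Assumption 1. Upper bounds also need Assumption 2.

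| Condition | Least risk | Source |
|---|---|---|
| $\rho_1<1$, that is, $N\ge N^*$ | $e^{-\Theta(1/\sigma^2)}$, attained by CS-SMPC | Theorems 1, 2 |
| $\rho_1\ge1$ | at least $c\sigma^2$, sharp for some systems | Theorems 1, 5 |
| $\rho_1>1$, and $\rho_q\equiv1$ on no interval | $\sigma^{\kappa+o(1)}$ with $\kappa\le1$ | Theorem 3 |
| $\rho_0>1$ | $1$, among policies of linear growth | Theorem 4 |
| $N^*=\infty$ | $1$, even with unlimited preview | Theorem 1 |

## 2 Problem Formulation

Consider the system

$$x_{k+1}=A_kx_k+B_ku_k+\sigma D_kw_k+r_k,\tag{1}$$

where $x_k\in\mathbb R^n$ is measured, $x_0$ is given, $\sigma>0$, and the $w_k\sim\mathcal N(0,I_{n_w})$ are independent. The parameters $S_k=[A_k\ B_k\ D_k\ r_k]$ lie in a compact set $\mathcal S$, such as a polytope or a finite set. The sequence $\mathbf S=(S_0,S_1,\dots)$ is arbitrary but deterministic, so it does not react to the noise or to the controller. Vector norms are Euclidean and matrix norms are spectral. We write

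$$F_k=[A_k\ B_k],\qquad \gamma=\max\{1,\max_{\mathcal S}\|[A\ B]\|\}.$$

The pair $z_k=(x_k,u_k)$ should lie in a bounded polytope

$$\mathcal Z=\mathcal X\times\mathcal U=\{z:\alpha_i^\top z\le\beta_i,\ i=1,\dots,N_c\}$$

of diameter $d>0$. The chance constraints are

$$\Pr(\alpha_i^\top z_k\le\beta_i)\ge1-p_i\quad\text{for all } i,\ k,\ \mathbf S.\tag{2}$$

A *policy with horizon* $N\in\{1,2,\dots,\infty\}$ is a sequence of Borel maps $u_k=\pi_k(x_{0:k},S_{0:k+N-1},\omega)$. The seed $\omega$ is uniform on $[0,1]$ and independent of the noise. The *risk* of a policy and the *least risk* are

$$\mathcal R(\pi)=\sup_{\mathbf S}\sup_{k\ge0}\Pr(z_k\notin\mathcal Z),\qquad \mathcal R_N(\sigma)=\inf_\pi\mathcal R(\pi).$$

The policy may depend on $\sigma$. If $\mathcal R(\pi)\le\min_ip_i$, then (2) holds. Conversely, (2) implies $\mathcal R(\pi)\le\sum_ip_i$.

**Assumption 1.** $DD^\top\succeq I$ for all $S\in\mathcal S$.

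Up to a rescaling of $\sigma$, this says that the noise has full rank, as it does in the vehicle example of [1]. It is in force throughout. The next assumption is used only to construct controllers.

**Assumption 2.** There is $\eta>0$ such that, for every $\mathbf S$, system (1) with $\sigma=0$ has a trajectory $\bar z_k=(\bar x_k,\bar u_k)$ from $x_0$ whose $\eta$-neighborhood lies in $\mathcal Z$. The input $\bar u_k$ is a Borel function of $S_{0:k+N-1}$.

For instance, it holds when $r_k\equiv0$, $x_0=0$, and $0$ is interior to $\mathcal Z$.

For finite $N$, a *gain schedule* of length $T$ consists of uniformly bounded matrices $K_0,\dots,K_{T-1}$, where $K_t$ is a Borel function of $(S_{0:t+N-1},\omega)$. Its transition matrix is

$$\Psi_T=(A_{T-1}+B_{T-1}K_{T-1})\cdots(A_0+B_0K_0).$$

For $q>0$, define

$$\rho_q=\rho_q(N)=\inf_{T\ge1}\ \inf_{K}\ \sup_{\mathbf S}\big(\mathbb E\|\Psi_T\|^q\big)^{1/(qT)},\qquad\rho_0=\inf_{q>0}\rho_q.\tag{3}$$

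The expectation is over the seed alone. These rates are nondecreasing in $q$ and nonincreasing in $N$. The *critical horizon* is

$$N^*=\min\{N\ge1:\rho_1(N)<1\},\qquad\min\emptyset=\infty.$$

Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $\mathbf S$ or $k$.

**Remark 1.** The terminal covariance of [1] satisfies $\Sigma_f\succeq(A+BL)\Sigma_f(A+BL)^\top+\sigma^2DD^\top$ on $\mathcal S$ for one gain $L$. It can therefore exist only when $N^*=1$.

## 3 Recursive Feasibility Conditions

The first main result shows that the least risk has a gap at the critical horizon.

**Theorem 1.** *Let $\sigma>0$.*

*(a) If $N^*\le N<\infty$ and Assumption 2 holds, then, with $\xi\sim\mathcal N(0,1)$ and $c$ independent of $\sigma$,*

$$\Pr\big(|\xi|>d/(2\sigma)\big)\le\mathcal R_N(\sigma)\le N_c\,e^{-c/\sigma^2}.$$

*The upper bound is achieved by a recursively feasible CS-SMPC scheme.*

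*(b) If $N<N^*$, then*

$$\mathcal R_N(\sigma)\ge\min\Big\{\frac1{192},\ \frac{\sigma^2}{16\gamma^2d^2}\Big\}.\tag{4}$$

*(c) Suppose that a policy with any horizon, possibly infinite, has risk at most $1-\delta<1$. Then*

$$N^*\le1+\lceil\Lambda\log(4\gamma^2\Lambda)\rceil,\qquad\Lambda=\max\{1,d^2/(\sigma\delta)^2\}.$$

*In particular, $N^*=\infty$ implies $\mathcal R_\infty(\sigma)=1$.*

Thus, if any controller beats (4) at a single noise level, then its horizon is at least $N^*$. Under Assumption 2, CS-SMPC with the same information then has exponentially small risk as $\sigma\to0$.

The proof uses two lemmas.

**Lemma 1.** *Let $Z=\begin{bmatrix}P&G^\top\\G&Y\end{bmatrix}\succeq0$ with $P\in\mathbb R^{n\times n}$, and let $K=GP^\dagger$. Then*

$$\begin{bmatrix}I\\K\end{bmatrix}P\begin{bmatrix}I\\K\end{bmatrix}^\top\preceq Z.$$

*Consequently, $(A_k+B_kK)P(A_k+B_kK)^\top\preceq F_kZF_k^\top$.*

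*Proof.* Since $Z\succeq0$, we have $GP^\dagger P=G$ and $GP^\dagger G^\top\preceq Y$. $\square$

A *response* of length $T$ is a solution of

$$X_0=I,\qquad X_{t+1}=A_tX_t+B_tU_t,\quad t<T,\tag{5}$$

in which each matrix $U_t$ is a bounded Borel function of $(S_{0:t+N-1},\omega)$.

**Lemma 2.** *The value of (3) is unchanged if gain schedules and $\Psi_T$ are replaced by responses and $X_T$. For $q\ge1$, deterministic schedules suffice and $\rho_q=\rho_1$.*

*Proof.* A schedule gives the response $X_t=\Psi_t$, $U_t=K_t\Psi_t$. Conversely, take a response and $\epsilon>0$, and put

$$Z_t=\begin{bmatrix}X_t\\U_t\end{bmatrix}\begin{bmatrix}X_t\\U_t\end{bmatrix}^\top+\epsilon^2\gamma^{2t}\begin{bmatrix}I&0\\0&0\end{bmatrix}.$$

Its upper left block $P_t$ satisfies $P_t\succeq\epsilon^2I$ and $F_tZ_tF_t^\top\preceq P_{t+1}$. The gains from Lemma 1 are therefore bounded, use the same information as $U_t$, and satisfy $\Psi_TP_0\Psi_T^\top\preceq P_T$. Since $P_0\succeq I$, we obtain $\|\Psi_T\|\le\|X_T\|+\epsilon\gamma^T$. Letting $\epsilon\to0$ proves the first claim.

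The mean of a response is a deterministic response, and $\|\mathbb EX_T\|\le\mathbb E\|X_T\|$. The conversion above turns it into a deterministic schedule. Together with monotonicity in $q$, this proves the second claim. $\square$

*Proof of Theorem 1.* (a) Given $z_0$, the first coordinate of $x_1$ is Gaussian with variance at least $\sigma^2$. The event $x_1\in\mathcal X$ confines it to an interval of length $d$, which gives the lower bound. The upper bound is proved in Theorem 2.

(b) Suppose that a policy with finite horizon $N$ has risk $p$ no larger than the right side of (4). We show that $\rho_1(N)<1$.

Fix $\mathbf S$. Let $\hat z_k=(\hat x_k,\hat u_k)$ be the projection of $z_k$ onto $\mathcal Z$, and put $Z_k=\operatorname{Cov}(\hat z_k)$ and $P_k=\operatorname{Cov}(\hat x_k)$. Then $Z_k\preceq(d^2/4)I$, and $Z_k$ is a Borel function of $S_{0:k+N-1}$.

The vector $y=F_k\hat z_k+\sigma D_kw_k+r_k$ has covariance $F_kZ_kF_k^\top+\sigma^2D_kD_k^\top$. It equals $\hat x_{k+1}$ outside an event $E$ of probability at most $2p$. Let primes denote an independent copy of the closed loop. For a unit vector $h$,

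$$\begin{aligned}
\operatorname{Var}(h^\top y)&=\tfrac12\mathbb E\big(h^\top(y-y')\big)^2\\
&\le h^\top P_{k+1}h+\mathbb E\Big[\big(\gamma^2d^2+\sigma^2(h^\top D_k(w_k-w_k'))^2\big)\mathbf 1_{E\cup E'}\Big]\\
&\le h^\top P_{k+1}h+4p\gamma^2d^2+4\sqrt{3p}\,\sigma^2|D_k^\top h|^2.
\end{aligned}$$

The last step uses the Cauchy–Schwarz inequality and the Gaussian fourth moment. Since $4\sqrt{3p}\le1/2$ and $4p\gamma^2d^2\le\sigma^2/4$, Assumption 1 yields

$$P_{k+1}\succeq F_kZ_kF_k^\top+(\sigma^2/4)I.$$

Let $K_k$ be the gain that Lemma 1 assigns to $Z_k$. Using $P_{k+1}\preceq(d^2/4)I$, we obtain

$$(A_k+B_kK_k)P_k(A_k+B_kK_k)^\top\preceq(1-\sigma^2/d^2)P_{k+1}.$$

For $k\ge1$ we have $P_k\succeq(\sigma^2/4)I$ and $K_kP_kK_k^\top\preceq(d^2/4)I$, so $\|K_k\|\le d/\sigma$.

Now freeze $S_0$ and treat $(S_1,S_2,\dots)$ as the parameter sequence. The gains $K_1,K_2,\dots$ form deterministic schedules with horizon $N$, and

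$$\|\Psi_T\|^2\le(d/\sigma)^2(1-\sigma^2/d^2)^T.$$

Hence $\rho_1(N)<1$.

(c) Let $T$ be the stated bound and fix $S_{0:T-1}$. Consider vectors satisfying

$$|y_T|=1,\qquad y_t=A_t^\top y_{t+1},\qquad B_t^\top y_{t+1}=0\quad(t<T).$$

The inputs do not affect $y_t^\top x_t$. This variable is therefore Gaussian, with variance at least $\sigma^2a_t$, where $a_t=\sum_{s=1}^t|y_s|^2$. With probability at least $\delta$ it lies in a fixed interval of length $d|y_t|$. Bounding the Gaussian density gives $a_t\le\Lambda|y_t|^2$, and so $a_{t-1}\le(1-1/\Lambda)a_t$. Thus

$$|y_0|^2\le\gamma^2a_1\le\gamma^2\Lambda e^{-(T-1)/\Lambda}\le1/4.$$

The admissible vectors $y_T$ are exactly the unit vectors orthogonal to the subspace reachable from zero in $T$ steps. Let $\Pi$ be the orthogonal projector onto the complement of that subspace. Suitable matrices $U_0,\dots,U_{T-1}$ in (5) give $X_T=\Pi A_{T-1}\cdots A_0$, and hence $\|X_T\|\le1/2$.

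The same matrices give $\|X_T\|\le3/4$ in a neighborhood of $S_{0:T-1}$. Finitely many such neighborhoods cover $\mathcal S^T$. Choosing the first one that contains the observed parameters defines a response with horizon $T$. Lemma 2 gives $\rho_1(T)<1$. $\square$

## 4 Terminal Constraint Design

Let $N^*\le N<\infty$. Choose $M\in\{N^*,\dots,N\}$ such that Assumption 2 holds with horizon $M$, and put $H=N-M+1$. The controller optimizes over $H$ steps and uses the rest of its preview to schedule the terminal constraints.

By Lemma 2, there is a deterministic schedule with horizon $M$ and $\sup_{\mathbf S}\|\Psi_T\|<1$. Restart it every $T$ steps to obtain gains $K_k$, and define

$$P_0=0,\qquad P_{k+1}=(A_k+B_kK_k)P_k(A_k+B_kK_k)^\top+D_kD_k^\top.\tag{6}$$

The closed-loop transition matrices decay exponentially, uniformly in $\mathbf S$. Hence there is a constant $\bar P$ such that, for all $k$ and $\mathbf S$,

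$$\begin{bmatrix}I\\K_k\end{bmatrix}P_k\begin{bmatrix}I\\K_k\end{bmatrix}^\top\preceq\bar PI.$$

At time $k$, given convex quadratic stage costs $\ell_t$, solve

$$\begin{aligned}
\min_{v,L}\quad&\sum_{t=k}^{k+H-1}\mathbb E\,\ell_t(z_{t|k})\\
\text{subject to}\quad&\text{the dynamics (1)},\qquad x_{k|k}\sim\mathcal N(\mu_k,\Sigma_k),\\
&u_{t|k}=v_{t|k}+L_{t|k}(x_{t|k}-\mu_{t|k}),\\
&\Pr(\alpha_i^\top z_{t|k}\le\beta_i)\ge1-p_i,\qquad k\le t<k+H,\\
&\mu_{k+H|k}=\bar x_{k+H},\qquad\Sigma_{k+H|k}\preceq\sigma^2P_{k+H}.
\end{aligned}\tag{7}$$

Here $\mu_{t|k}$ and $\Sigma_{t|k}$ are the moments of $x_{t|k}$. Both $\bar x_{k+H}$ and $P_{k+H}$ are functions of $S_{0:k+N-1}$, so they are available at time $k$.

As in [1], we set $(\mu_0,\Sigma_0)=(x_0,0)$ and $(\mu_{k+1},\Sigma_{k+1})=(\mu_{k+1|k},\Sigma_{k+1|k})$. The applied input is $u_k=v_{k|k}+L_{k|k}(x_k-\mu_k)$. Any feasible point selected as a Borel function of the problem data may be used.

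### 4.1 Closed-loop Guarantees

**Theorem 2.** *In this setting, suppose that $p_i\ge\exp(-\eta^2/(2\bar P\sigma^2))$ for all $i$. Then Problem (7) is feasible for every $k$ and $\mathbf S$, and the closed loop satisfies (2).*

*Proof.* Suppose that $x_t\sim\mathcal N(\bar x_t,\Sigma)$ with $\Sigma\preceq\sigma^2P_t$, and apply $(v,L)=(\bar u_t,K_t)$. Then $z_t$ has mean $\bar z_t$ and covariance at most $\sigma^2\bar PI$. Since $\beta_i-\alpha_i^\top\bar z_t\ge\eta|\alpha_i|$, the Gaussian tail bound gives the chance constraints. By (6), the successor state has mean $\bar x_{t+1}$ and covariance at most $\sigma^2P_{t+1}$.

Using this step for $t=0,\dots,H-1$ proves initial feasibility. Given a feasible point at time $k$, delete its first stage and append $(\bar u_{k+H},K_{k+H})$. The initialization preserves the laws at all retained stages, and the preceding paragraph covers the appended stage. The new point is feasible at time $k+1$.

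For fixed $\mathbf S$, the selected pairs $(v,L)$ are deterministic. By induction, the actual state has law $\mathcal N(\mu_k,\Sigma_k)$. The first-stage constraints of (7) are therefore exactly (2). $\square$

Boole's inequality now gives the upper bound of Theorem 1(a), with $c=\eta^2/(2\bar P)$.

### 4.2 Convex Formulation

Let all $p_i\le1/2$. Allow $u_{t|k}$ to be any affine function of $x_{k|k}-\mu_k$ and $w_k,\dots,w_{t-1}$. The mean and a covariance factor of each $z_{t|k}$ are then affine in the decision variables. The chance constraints become second-order cone constraints, and the terminal covariance constraint becomes a linear matrix inequality.

Given a solution with covariances $Z_t$, apply Lemma 1 at each stage and keep the mean inputs. By induction, the resulting state feedback has the same means and has covariances at most $Z_t$. It is feasible for (7) and costs no more. Thus (7) is equivalent to a convex program.

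## 5 Achievable Risk Below the Critical Horizon

Let $N$ be finite from now on. Theorem 1 does not exclude a risk that tends to zero when $N<N^*$. To determine when this happens, we extract a noise-free response from an arbitrary policy by simulating several copies of its closed loop.

**Lemma 3.** *Fix a policy and a time $k$. Run copies $i=0,\dots,n$ of the closed loop that share the seed and all disturbances except $w_k$. Let $w_k^0$ be uniform on the unit ball, and let $w_k^i=w_k^0+D_k^\dagger e_i$, where $e_i$ is the $i$th coordinate vector. Define $X_t$ and $U_t$ by their columns,*

$$\begin{bmatrix}X_t\\U_t\end{bmatrix}e_i=\frac{z^i_{k+1+t}-z^0_{k+1+t}}{\sigma}.$$

*These matrices satisfy the recursion (5) for $(S_{k+1},S_{k+2},\dots)$, and $U_t$ uses no parameter beyond $S_{k+t+N}$. The law of each copy is at most $C_0$ times the true closed-loop law, where $C_0$ depends only on $n_w$.*

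*Proof.* Assumption 1 gives $D_kD_k^\dagger=I$, so $X_0=I$. Later disturbances and the terms $r_j$ cancel in the differences. Since $\|D_k^\dagger\|\le1$, each $w_k^i$ is uniform on a unit ball inside the ball of radius two. The Gaussian density is bounded below there. $\square$

The matrices $U_t$ may be unbounded, so the proofs below stop the simulation when necessary.

### 5.1 The Risk Exponent

**Theorem 3.** *Let $0<q\le1$ and $0<\sigma\le1$.*

*(a) If $\rho_q<1$ and Assumption 2 holds, then $\mathcal R_N(\sigma)\le C\sigma^q$, with $C$ independent of $\sigma$. This is achieved by $u_k=\bar u_k+K_k(x_k-\bar x_k)$ with bounded random gains.*

*(b) For each $\rho>1$ there is $c>0$, independent of $q$ and $\sigma$, such that $\rho_q>\rho$ implies*

$$\mathcal R_N(\sigma)\ge\frac{c\,\sigma^q}{q^{-1}+\log(1/\sigma)}.\tag{8}$$

*(c) Suppose that $N<N^*$, Assumption 2 holds, and $s\mapsto\rho_s$ is not identically one on any open interval of $(0,\infty)$. Then*

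$$\lim_{\sigma\to0}\frac{\log\mathcal R_N(\sigma)}{\log\sigma}=\kappa:=\inf\{s>0:\rho_s>1\}\in[0,1].$$

*Proof.* (a) Choose a schedule with $\sup_{\mathbf S}\mathbb E\|\Psi_T\|^q\le\lambda<1$. Restart it every $T$ steps with an independent seed. Let $\Psi^{(j)}$ be the transition matrix of block $j$, and let $\tilde x_k=x_k-\bar x_k$. Then

$$|\tilde x_{(j+1)T}|^q\le\|\Psi^{(j)}\|^q|\tilde x_{jT}|^q+C\sigma^q\sum_{t<T}|D_{jT+t}w_{jT+t}|^q.\tag{9}$$

The matrix $\Psi^{(j)}$ is independent of $\tilde x_{jT}$, so $\mathbb E|\tilde x_{jT}|^q\le C\sigma^q/(1-\lambda)$. Bounded gains extend this to $\mathbb E|z_k-\bar z_k|^q\le C\sigma^q$ for all $k$. Markov's inequality at radius $\eta$ proves the claim.

(b) Take a policy of risk $p$, and put

$$R=\gamma^2\max\{1,\sqrt n\,d/\sigma\},\qquad T=\Big\lceil\frac{\log(4R^q)}{q\log\rho}\Big\rceil.$$

We first construct one *cycle*. Prepend a fixed element of $\mathcal S$ to the parameter sequence and apply Lemma 3 with $k=0$. Follow the resulting $U_t$ while all copies satisfy $z^i_{t+1}\in\mathcal Z$. At the first failure, use $U_t=0$ and end the cycle after that step. In any case, end it after $T$ steps.

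The cycle has a length $\tau\in\{1,\dots,T\}$, and it respects the horizon $N$. Throughout the cycle, including its endpoint, the matrices $X_t$ and $U_t$ have norm at most $R$. Lemma 3 and a union bound give $\Pr(\tau<T)\le(n+1)C_0pT$. Thus, for every sequence,

$$\mathbb E\big[\rho^{-q\tau}\|X_\tau\|^q\big]\le\tfrac14+R^q(n+1)C_0pT.\tag{10}$$

Suppose that the last term is at most $1/4$. Concatenate cycles with independent seeds, multiplying each on the right by the matrix reached so far. Let $t_j$ be the start of cycle $j$. Because $\mathbf S$ is deterministic, (10) applies conditionally on all earlier cycles. Hence

$$\mathbb E\big[\rho^{-qt_j}\|X_{t_j}\|^q\big]\le2^{-j}.$$

Every time $t$ belongs to some cycle, so $\rho^{-qt}\mathbb E\|X_t\|^q\le R^q\sum_{j\ge0}2^{-j}=2R^q$. Each finite part of the concatenation is a response. Lemma 2 and $t\to\infty$ give $\rho_q\le\rho$, a contradiction.

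It follows that $p>1/(4(n+1)C_0TR^q)$. Finally, $R^q\le C\sigma^{-q}$ and $T\le C(q^{-1}+\log(1/\sigma))$, which proves (8).

(c) We have $\rho_1\ge1$, and $\rho_s=\rho_1$ for $s\ge1$. The hypothesis therefore forces $\rho_1>1$, so $\kappa\le1$. By monotonicity, it also forces $\rho_s<1$ for $0<s<\kappa$. Apply (a) for $q<\kappa$, and apply (b) for $\kappa<q<1$ and for $q=1$. If $\kappa=0$, use $\mathcal R_N\le1$ in place of (a). $\square$

**Remark 2.** The case excluded in (c) is exceptional. Replacing every $(A,B)$ by $(aA,aB)$ multiplies all $\rho_q$ by $a$. A monotone function has at most countably many intervals of constancy, so at most countably many $a>0$ are excluded.

**Remark 3.** For $n\ge2$, part (a) can be achieved by deterministic nonlinear feedback. The measured vectors $(D_kD_k^\top)^{-1/2}D_kw_k$ are standard Gaussian, so their directions are atomless and independent of their lengths. Read the seed of each block from the last direction in the preceding block, and use any fixed seed for the first block. Unrolling (9) gives the same bound.

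**Remark 4.** Such guarantees require heavy tails. If some policy has $\sup_{\mathbf S,k}\mathbb E|z_k|<\infty$, then the means of the matrices in Lemma 3, with $k=0$ and $S_0$ frozen, form responses bounded uniformly in time. This gives $\rho_1\le1$. When $\rho_1>1$, every policy therefore has unbounded worst-case first moments, even if it satisfies (2).

### 5.2 A Zero–One Law

In applications the levels $p_i$ are usually fixed. We next determine when they can be met for sufficiently small noise. A policy has *linear growth* if $|u_k|\le\Gamma(1+|x_k|)$ for some constant $\Gamma$. It may otherwise be nonlinear, randomized and history-dependent.

**Theorem 4.** *(a) If $\rho_0<1$ and Assumption 2 holds, then for any $p_i>0$ a policy of linear growth satisfies (2) for all sufficiently small $\sigma$.*

*(b) If $\rho_0>1$, then for every $\sigma>0$ every policy of linear growth has risk one.*

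*Proof.* Part (a) follows from Theorem 3(a).

For (b), suppose that a policy of linear growth satisfies $\Pr(x_k\in\mathcal X)\ge\delta>0$ for all $k$ and $\mathbf S$. We show that $\rho_0\le1$. Fix integers $\ell\ge2$, $J\ge1$ and $T\ge\ell2^J$, and let $m$ range over $\{2,4,\dots,2^J\}$. Constants may depend on $\sigma$, $\Gamma$ and $\delta$, but not on $\ell$, $J$, $m$ or $T$.

*Step 1: at most scales, a visit to $\mathcal X$ is rarely followed by a long absence.* Let $E_{k,m}$ be the event that $x_k\in\mathcal X$ and that $(k,k+\ell m]$ contains $m$ consecutive times with $x\notin\mathcal X$.

On each sample path, consider the maximal runs of times in $[0,2T]$ with $x\notin\mathcal X$. If $k<T$ and $E_{k,m}$ occurs, then a run of length at least $m$ starts in $(k,k+\ell m]$. A run of length $g$ accounts for at most $\sum_{m\le g}\ell m\le2\ell g$ pairs $(k,m)$. The runs have total length at most $2T$, so

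$$\sum_m\sum_{k<T}\Pr(E_{k,m})\le4\ell T.\tag{11}$$

*Step 2: one block.* Fix $k$ and $m$. Draw the seed and $w_{0:k-1}$ conditionally on $x_k\in\mathcal X$. This can be done by rejection sampling from parameters that are already known. Apply Lemma 3 at time $k$ to obtain a block of $\ell m$ steps that starts at time $k+1$. The law of each copy is at most $C_0/\delta$ times the true law. If a simulated disturbance after time $k$ exceeds $2^m$ in norm, abort and use $U_t=0$ for the rest of the block.

Before an abort, linear growth gives $|x^i_{j+1}|\le C(|x^i_j|+2^m)$. Since $x_k\in\mathcal X$, all matrices of the block have norm at most $e^{C\ell m}$, whether or not it aborts.

Suppose that there is no abort and that $E_{k,m}$ occurs for no copy. Then every copy visits $\mathcal X$ during the $m$ times preceding the endpoint of the block. Applying the growth bound from that visit gives $\|X_{\ell m}\|\le e^{Cm}$. Therefore

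$$\mathbb E\log^+\|X_{\ell m}\|\le Cm+C\ell m\,\epsilon_{k,m},\tag{12}$$

where

$$\epsilon_{k,m}=\frac{(n+1)C_0}{\delta}\Pr(E_{k,m})+\ell m\,n_w4^{-m}.$$

The second term bounds the probability of an abort, by Markov's inequality. By (11), $\sum_m\sum_{k<T}\epsilon_{k,m}\le C\ell T$.

*Step 3: a random scale and a random offset.* Choose $m$ uniformly among the $J$ scales, and then choose $k_0$ uniformly in $\{0,\dots,\ell m-1\}$. Concatenate the blocks for $k=k_0,k_0+\ell m,\dots$ that end by time $T$. Use $U_t=0$ on the remaining steps, of which there are at most $2\ell m$. This defines a response of length $T$ with horizon $N$.

Given $m$, each $k<T$ is selected with probability at most $1/(\ell m)$. Since $\log^+\|\cdot\|$ is subadditive under products, (12) gives, for every $\mathbf S$,

$$\frac1T\mathbb E\log^+\|X_T\|\le\frac C\ell+\frac{C\ell}J+\frac{2\ell2^J\log\gamma}T.$$

Given $\epsilon>0$, choose $\ell$, then $J$, then $T$ so that the right side is at most $\epsilon$. The variable $Y=\log^+\|X_T\|$ is uniformly bounded. For $q>0$ small enough that $qY\le1$ always,

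$$\mathbb E\|X_T\|^q\le\mathbb Ee^{qY}\le1+2q\epsilon T\le e^{2q\epsilon T}.$$

By Lemma 2, $\rho_0\le\rho_q\le e^{2\epsilon}$. Letting $\epsilon\to0$ completes the proof. $\square$

Without the growth restriction we obtain a weaker conclusion. If $\rho_0>1$, taking $q=1/\log(1/\sigma)$ in (8) gives $\mathcal R_N(\sigma)\ge c/\log(1/\sigma)$ for $\sigma\le1/e$.

For finite parameter sets, Theorem 3(a) has the following consequence.

**Corollary 1.** *Let $\mathcal S$ be finite, and suppose that for each $S_{0:T-1}$ some inputs in (5) give $X_T=0$. If Assumption 2 holds with $N=1$, then $\mathcal R_1(\sigma)\le C\sigma^q$ for some $q>0$.*

*Proof.* Guess $S_{0:T-1}$ uniformly at random and use the corresponding inputs. Then $\mathbb E\|X_T\|^q\le(1-|\mathcal S|^{-T})C^q$, which is below one for small $q$. Apply Lemma 2 and Theorem 3(a). $\square$

## 6 Analytical Example

We now show that the gap in Theorem 1 is sharp, and that every exponent in $(0,1)$ occurs for a polytope with two vertices. Let $a>0$, $\bar b>1$, and

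$$A_k=\begin{bmatrix}a&b_k\\0&0\end{bmatrix},\qquad B_k=\begin{bmatrix}0\\1\end{bmatrix},\qquad b_k\in\mathcal J=[\bar b-1,\bar b+1].$$

Take $D_k=I$, $r_k=0$, $x_0=0$ and $\mathcal Z=[-1,1]^3$, so that both assumptions hold. In this section, superscripts denote coordinates.

Put $s_k=ax_k^1+b_kx_k^2$. The feedback $u_k=-ag_ks_k$ gives

$$x_{k+1}=(s_k,u_k)+\sigma w_k,\qquad s_{k+1}=a(1-g_kb_{k+1})s_k+\sigma(aw_k^1+b_{k+1}w_k^2).\tag{13}$$

With $N=2$, the choice $g_k=1/b_{k+1}$ is deadbeat, so $N^*\le2$. With $N=1$, the input must be chosen before $b_{k+1}$ is known. Define $a_0=\bar b+\sqrt{\bar b^2-1}$ and, for $0<|q|<1$,

$$\varphi(q)=\Big[\frac{\cos(\pi q/2)}\pi\int_{-1}^1(\bar b+t)^q(1-t^2)^{-(1+q)/2}\,dt\Big]^{1/q}.$$

**Theorem 5.** *On $(0,1)$, the function $\varphi$ decreases continuously and strictly from $a_0$ to $\bar b$. For $N=1$ we have $\rho_q=a/\varphi(q)$ on this interval, and $\rho_1=a/\bar b$. As $\sigma\to0$:*

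1. *If $a<\bar b$, then $\mathcal R_1(\sigma)=e^{-\Theta(1/\sigma^2)}$.*
2. *If $a=\bar b$, then $\mathcal R_1(\sigma)=\Theta(\sigma^2)$.*
3. *If $\bar b<a<a_0$, then $\mathcal R_1(\sigma)=\sigma^{\kappa+o(1)}$, where $\kappa\in(0,1)$ solves $\varphi(\kappa)=a$.*
4. *If $a>a_0$, then $\mathcal R_1(\sigma)=1$ for every $\sigma>0$, without any growth restriction.*

*Proof.* *The growth rates.* We use the classical identity [19]

$$\int_{-1}^1|t-y|^q(1-t^2)^{-(1+q)/2}\,dt=\frac\pi{\cos(\pi q/2)},\qquad|y|\le1,\ |q|<1.$$

For $|y|>1$, comparison with the nearest endpoint shows that the integral is larger if $q>0$ and smaller if $q<0$.

Let $\zeta_q=\bar b+t$, where $t\in(-1,1)$ has density proportional to $(\bar b+t)^q(1-t^2)^{-(1+q)/2}$. Then

$$\mathbb E|1-y/\zeta_q|^q=\varphi(q)^{-q}\qquad(y\in\mathcal J),\tag{14}$$

with the corresponding inequality for $y\notin\mathcal J$. The variable $\hat b_q=(\bar b^2-1)/\zeta_q$ takes values in $\mathcal J$. Taking $y=g(\bar b^2-1)$ shows that, for every real $g$,

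$$\mathbb E|1-g\hat b_q|^q\ \begin{cases}\ge\varphi(q)^{-q},&q>0,\\ \le\varphi(q)^{-q},&q<0.\end{cases}\tag{15}$$

Let $0<q<1$. Independent gains $g_k$ distributed as $1/\zeta_q$ give $\mathbb E\|\Psi_T\|^q\le C(a/\varphi(q))^{qT}$, by (13) and (14).

Conversely, let the $b_k$ be independent copies of $\hat b_q$, and start the noise-free system at $e_1$. Under any schedule, $x_k$ is independent of $b_k$. By (15), $\mathbb E|x_T^1|^q\ge(a/\varphi(q))^{qT}$. The supremum over sequences is at least this average, so $\rho_q=a/\varphi(q)$.

For $q=1$, use $g_k=1/\bar b$ for the upper bound. For the lower bound, let $b=\bar b\pm1$ with probabilities $(\bar b\mp1)/(2\bar b)$. The triangle inequality gives $\mathbb E|1-gb|\ge1/\bar b$ for all $g$, so $\rho_1=a/\bar b$.

For $0<q<q'<1$, take $\hat b_q$ and $\zeta_{q'}$ independent. By (14), (15) and the strict Jensen inequality,

$$\varphi(q)^{-q}\le\mathbb E|1-\hat b_q/\zeta_{q'}|^q<\varphi(q')^{-q}.$$

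Thus $\varphi$ is strictly decreasing, and it is continuous by its formula. As $q\to1$, the measure $\pi^{-1}\cos(\pi q/2)(1-t^2)^{-(1+q)/2}dt$ tends to mass $1/2$ at each endpoint, so $\varphi(q)\to\bar b$. Differentiation at $q=0$ gives the two-sided limit

$$\lim_{q\to0}\log\varphi(q)=\frac1\pi\int_0^\pi\log\frac{\bar b+\cos\vartheta}{\sin\vartheta}\,d\vartheta=\log a_0.$$

Cases 1 and 3, and the lower bound in case 2, now follow from Theorems 1 and 3.

*The upper bound in case 2.* Put

$$y_k=\frac{s_k}{(2\bar b+1)\sigma},\qquad R=\frac{\bar b-1}{2\bar b(2\bar b+1)\sigma},$$

and take $\sigma$ small, so that $R$ is large. By (13), $y_{k+1}=a(1-g_kb_{k+1})y_k+\xi_k$, where $\xi_k$ is centered Gaussian with variance at most one.

We will use gains with $|g_k|\le1/(\bar b-1)$. Then $|y_k|\le R$ implies $|s_k|,|u_k|\le1/2$. By (13) and Chebyshev's inequality, it suffices to achieve $\Pr(|y_k|>R)=O(R^{-2})$, uniformly in $k$ and $\mathbf S$.

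Let $\psi(t)=t^{-2}$ for $t\ge1$ and $\psi(t)=3-2t$ otherwise. Define

$$W(y)=\psi(R-y)+\psi(R+y),\qquad W_0=W(R/2)\le5R^{-2},\qquad h(y)=\min\{1,\chi W(y)\},$$

where $\chi=769$. The function $W$ is even and convex.

The policy has two modes, *calm* and *betting*, and it starts calm. When calm, it uses $g_k=1/\bar b$ and remains calm with probability $1-h(y_k)$. In all other cases it draws $g_k$ as $1/\zeta_{1/2}$, and it is then calm at time $k+1$ exactly when $|y_{k+1}|\le R/2$.

For $t\ge1$, we have $\psi''\le96t^{-4}$ on $[t/2,\infty)$ and $\psi''\le6$ everywhere. Taylor's formula gives

$$\mathbb E\psi(t+\xi_k)-\psi(t)\le48t^{-4}+3\,\mathbb E\big[\xi_k^2\mathbf 1_{|\xi_k|>t/2}\big]\le768\,t^{-4}.$$

The gain $1/\bar b$ multiplies $y_k$ by a number of modulus at most one. Also, $y\mapsto\mathbb EW(y+\xi_k)$ is even and convex. If $h(y_k)<1$, then $R\pm y_k>1$, so this gain yields $\mathbb EW(y_{k+1})\le W+768W^2$. Here and below, $W$ and $h$ are evaluated at $y_k$ and expectations are conditional on the past. It follows that, for this gain,

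$$(1-h)\,\mathbb EW(y_{k+1})\le W-hW/\chi.$$

This also holds trivially when $h=1$.

Let $V_k=W(y_k)$ in the calm mode and $V_k=W_0$ otherwise. After a random gain, $V_{k+1}\le W_0$. From a calm state, therefore,

$$\mathbb E[V_{k+1}\mid\text{past}]\le W-h(W/\chi-W_0).$$

Take $R$ so large that $2\chi^2W_0\le1$. If $W\ge2\chi W_0$, the right side is at most $(1-\chi W_0)W$. Otherwise it is at most $W+2\chi^2W_0^2$. In both cases, and also in the betting mode,

$$\mathbb E[V_{k+1}\mid\text{past}]\le(1-\chi W_0)V_k+4\chi^2W_0^2.$$

Taking full expectations gives $\mathbb EV_k\le4\chi W_0=O(R^{-2})$ for all $k$.

It remains to bound the probability of the betting mode. Let $G(y)=\max\{1,2|y|/R\}^{1/2}$, and note that $hG\le2\chi W$. Since $a<\varphi(1/2)$, (14) shows that for large $R$ a random gain gives

$$\mathbb E\big[(2|y_{k+1}|/R)^{1/2}\mid\text{past}\big]\le\theta\,G(y_k)$$

with a fixed $\theta<1$. Hence $\nu_k=\mathbb E[G(y_k)\mathbf 1_{\text{betting at }k}]$ satisfies

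$$\nu_{k+1}\le\theta(\nu_k+2\chi\,\mathbb EV_k),\qquad\nu_0=0.$$

Thus $\nu_k=O(R^{-2})$. Since $W(y)\ge1$ for $|y|>R$, we conclude that $\Pr(|y_k|>R)\le\nu_k+\mathbb EV_k=O(R^{-2})$.

*Case 4.* Choose $q\in(-1,0)$ with $\varphi(q)<a$, and put $\theta=(a/\varphi(q))^q<1$. Fix any policy and let the $b_k$ be independent copies of $\hat b_q$. Let $\mathcal F_k$ be generated by $\omega$, $w_{0:k-1}$ and $b_{0:k-1}$. The state $x_k$ is $\mathcal F_k$-measurable, and (15) gives

$$\mathbb E[|s_k|^q\mid\mathcal F_k]\le\theta|x_k^1|^q.$$

Let $f(y)=\max\{|y|,R\}^q$ and $\xi\sim\mathcal N(0,1)$. Because $q>-1$, we have $\mathbb E|1+\sigma\xi/s|^q\to1$ as $|s|\to\infty$. For sufficiently large $R$, it follows that $\mathbb Ef(s+\sigma\xi)\le|s|^q/\theta$ for all $s$. Hence

$$\mathbb E[f(x^1_{k+1})\mid\mathcal F_k]\le\min\{|x_k^1|^q,R^q\}=f(x_k^1).$$

This bounded supermartingale converges almost surely. At each step, the fresh noise makes $|x^1_{k+1}|$ exceed any given level with conditional probability bounded away from zero. The sequence $x_k^1$ is therefore almost surely unbounded, so the limit is zero and $|x_k^1|\to\infty$.

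Thus $\Pr(z_k\notin\mathcal Z)\to1$ on average over the parameter sequences, and the risk is one. $\square$

For $b_k\in[1,3]$, the terminal covariance of [1] does not exist once $a\ge2$. With $N=1$, any positive risk level can nevertheless be met at small noise for $a<2+\sqrt3$, and no risk below one can be met for $a>2+\sqrt3$. With $N=2$, Theorem 2 gives exponentially small risk for every $a$.

## 7 Conclusion

For compact parameter sets, bounded constraints and nondegenerate Gaussian noise, we have identified the horizon at which exponentially small risk becomes possible, provided the noise-free problem is feasible with a margin. At or above this horizon, CS-SMPC with a scheduled terminal covariance achieves such risk. Below it, no nonlinear or randomized controller improves on order $\sigma^2$. The rates $\rho_q$ then determine the risk exponent outside a degenerate case, and $\rho_0$ gives a zero–one law for policies of linear growth.

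We have not determined the exponent in general when $\rho_q=1$ on an interval, settled the boundary case $\rho_0=1$, or removed the growth restriction from Theorem 4(b) for general systems. We also make no claim that $\rho_q$ is easy to compute. For $B=0$ it is the joint spectral radius, and deciding whether that is at most one is undecidable [20].

## References

[1] J. W. Knaup and P. Tsiotras. Recursively feasible stochastic model predictive control for time-varying linear systems subject to unbounded disturbances. arXiv:2410.11107, 2024.

[2] M. Farina, L. Giulioni, L. Magni, and R. Scattolini. A probabilistic approach to model predictive control. *IEEE Conference on Decision and Control*, 2013.

[3] L. Hewing, K. P. Wabersich, and M. N. Zeilinger. Recursively feasible stochastic model predictive control using indirect feedback. *Automatica*, 119, 2020.

[4] J. Köhler and M. N. Zeilinger. Recursively feasible stochastic predictive control using an interpolating initial state constraint. *IEEE Control Systems Letters*, 6, 2022.

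[5] J. Schießl, R. Ou, M. H. Baumann, T. Faulwasser, and L. Grüne. Closed-loop analysis of linear stochastic MPC with risk-averse constraints. arXiv:2604.11183, 2026.

[6] N. Kumagai and K. Oguri. On the optimality of Markovian policies for chance-constrained covariance steering. arXiv:2608.22589, 2026.

[7] J.-W. Lee and G. E. Dullerud. Uniform stabilization of discrete-time switched and Markovian jump linear systems. *Automatica*, 42, 2006.

[8] J.-W. Lee and P. P. Khargonekar. Detectability and stabilizability of discrete-time switched linear systems. *IEEE Transactions on Automatic Control*, 54, 2009.

[9] R. Essick, J.-W. Lee, and G. E. Dullerud. Control of linear switched systems with receding horizon modal information. *IEEE Transactions on Automatic Control*, 59, 2014.

[10] Z. Liu and N. Ozay. Quantifying the value of preview information for safety control. arXiv:2303.10660, 2023.

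[11] Y. Lin, Y. Hu, H. Sun, G. Shi, G. Qu, and A. Wierman. Perturbation-based regret analysis of predictive control in linear time varying systems. arXiv:2106.10497, 2021.

[12] H. Kesten. Random difference equations and renewal theory for products of random matrices. *Acta Mathematica*, 131, 1973.

[13] C. M. Goldie. Implicit renewal theory and tails of solutions of random equations. *Annals of Applied Probability*, 1, 1991.

[14] G. Ranade and A. Sahai. Control capacity. *IEEE Transactions on Information Theory*, 65, 2019.

[15] Z. Kalousek. Steepest descent method with random step lengths. *Foundations of Computational Mathematics*, 17, 2017.

[16] J. M. Altschuler and P. A. Parrilo. Acceleration by random stepsizes: hedging, equalization, and the arcsine stepsize schedule. arXiv preprint, 2024.

[17] J. Anderson, J. C. Doyle, S. H. Low, and N. Matni. System level synthesis. *Annual Reviews in Control*, 47, 2019.

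[18] P. Mattila. *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press, 1995.

[19] G. Pólya and G. Szegő. Über den transfiniten Durchmesser (Kapazitätskonstante) von ebenen und räumlichen Punktmengen. *Journal für die reine und angewandte Mathematik*, 165, 1931.

[20] V. D. Blondel and J. N. Tsitsiklis. The boundedness of all products of a pair of matrices is undecidable. *Systems & Control Letters*, 41, 2000.
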